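\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exple}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Citl}{C_{\mathrm{ITL}}}
\newcommand{\Idet}{I_{\mathrm{det}}}

\title{A Coding Theorem for In-the-Loop Messages and a\\
Max-Flow Min-Cut Law for Directed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study messages that are generated inside a feedback loop, by a plant that reacts to the output of the channel carrying them. Derpich and {\O}stergaard defined the in-the-loop (ITL) rate of such messages and bounded it by a directed information. We prove the corresponding coding theorems for finite alphabets.

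The first main result concerns any ergodic loop run by a randomized policy. Suppose that the ITL rate is below the directed information rate across the channel. Replacing the random numbers of the policy by a dithered linear filtering of the messages then leaves the law of the loop unchanged, and a receiver who knows the filter and the dither recovers the messages. The error probability vanishes with the decoding delay, uniformly in time. If the ITL rate is above the directed information rate, no implementation of the policy is reliable.

The second main result is a formula for the ITL capacity, with a vanishing fraction of final messages exempt from decoding. It holds for finite-state loops that start from a mixing equilibrium and admit a policy with directed information rate above its ITL rate. The formula is single-letter for memoryless loops. It shows exactly when the earlier bound is attained, and that the bound can be loose by any factor.

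Both rest on a third result, valid for networks with arbitrary memory and feedback. For $m$ terminals and $n$ samples, the least equivocation compatible with a given closed-loop law equals, to within $m\log(n+1)$ bits, the expected largest excess of ITL information over directed information across a cut in space and time.
\end{abstract}

\section{Introduction}

The source--channel coding theorem compares two numbers. A source can be conveyed reliably when its entropy rate is below the capacity of the channel, and not when it is above~\cite{CT}. The two numbers can be computed separately because the source does not react to what happens in the channel.

This is no longer so in the loop of Figure~\ref{fig:loop}. At each time $k$ a plant $\mathcal S$ produces a message $w(k)$, an encoder $\mathcal E$ produces a channel input $x(k)$, and a channel $\mathcal C$ produces an output $y(k)$. The output goes to the decoder $\mathcal D$ and also drives the plant. The three blocks in the loop are described by conditional probability mass functions (pmfs)
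\begin{equation}\label{eq:loop}
S_k(w(k)\mid w^{k-1},y^{k-1}),\qquad Q_k(x(k)\mid w^k,x^{k-1}),\qquad C_k(y(k)\mid x^k,y^{k-1}),
\end{equation}
where $w^k=(w(1),\dots,w(k))$. We call $(Q_k)$ the \emph{policy}. Throughout, the signals $w,x,y$ have finite alphabets and logarithms are to base two.

\begin{figure}[h]
\centering
\begin{tikzpicture}[b/.style={draw,minimum width=8mm,minimum height=6mm}]
\node[b] (E) at (0,0) {$\mathcal E$};
\node[b] (C) at (2,0) {$\mathcal C$};
\node[b] (D) at (5,0) {$\mathcal D$};
\node[b] (S) at (1,-1.1) {$\mathcal S$};
\draw[->] (E) -- node[above]{$x$} (C);
\draw[->] (C) -- node[above]{$y$} (D);
\draw[->] (3.5,0) |- (S);
\draw[->] (S) -- (-1.3,-1.1) -- node[left]{$w$} (-1.3,0) -- (E);
\draw[->] (D) -- (6.2,0) node[right]{$\hat w$};
\draw[<-] (E) -- (0,0.8) node[above]{$z$};
\draw[<-] (D) -- (5,0.8) node[above]{$z$};
\end{tikzpicture}
\caption{Transmission of in-the-loop messages, with shared side information $z$.}
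\label{fig:loop}
\end{figure}

Two quantities govern this system:
\begin{equation}\label{eq:RI}
R_n=\sum_{k=1}^n H(w(k)\mid w^{k-1},y^{k-1}),\qquad
I_n=I(x^n\to y^n)=\sum_{k=1}^n I(x^k;y(k)\mid y^{k-1}).
\end{equation}
The second is Massey's directed information~\cite{Massey}. The ratio $R_n/n$ is the \emph{in-the-loop} (ITL) rate of Derpich and {\O}stergaard~\cite[Section~6]{DO}, who showed that it must take the place of the entropy rate of the messages. From their directed data-processing inequality they deduced that achievable ITL rates are bounded by a supremum of directed information rates~\cite[Theorems~7 and~8]{DO}. They also solved one example with a noiseless channel. They gave no general achievability result.

The obstacle to one is a circularity. The messages depend on the channel output, and therefore on the code. Choosing a code changes the source that it is meant to convey, and a random codebook need not be independent of the messages. Moreover, the encoder learns about $y$ only through the messages themselves.

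\subsection{Main Contributions}

A \emph{code} consists of side information $z$ and maps $x(k)=\varphi_k(w^k,z)$. The side information is known to encoder and decoder, and is independent of the randomness in plant and channel. A code is a \emph{realization} of a policy if it gives $(w,x,y)$ the same joint law as the policy does. We call a loop \emph{ergodic} if the law of $(w(k),x(k),y(k))_{k\ge1}$ is absolutely continuous with respect to a stationary ergodic law. This covers, for example, time-invariant finite-state blocks started in a recurrent joint state.

The \textbf{first main result} shows that directed information is the threshold for the ITL rate, for each policy separately.

\begin{thm}[In-the-loop coding theorem]\label{thm:loop}
In an ergodic loop the limits $\bar R=\lim R_n/n$ and $\bar I=\lim I_n/n$ exist.
\begin{enumerate}
\item If $\bar R<\bar I$, the policy has a realization whose decoder forms, from $y^n$ and $z$, an estimate $\hat w_n$ of $w^n$ with
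\begin{equation}\label{eq:delay}
\lim_{d\to\infty}\ \sup_{n>d}\ \Pr\{\hat w_n(k)\ne w(k)\text{ for some }k\le n-d\}=0 .
\end{equation}
In particular, the message sequence is almost surely a function of $z$ and the output sequence.
\item If $\bar R>\bar I$, there is $\alpha>0$ such that, for every realization and every decoder, the probability that $\hat w_n$ has at least $\alpha n$ wrong entries tends to one.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:erg}. The realization is easy to describe. A policy is normally run by feeding uniform random numbers $u(k)$ to the inverse distribution function of $Q_k$. We regard the messages as integers and take
\begin{equation}\label{eq:code}
u(k)=\theta(k)+\sum_{i=1}^k g(k-i)\,w(i)\pmod 1 ,
\end{equation}
where the dither $\theta$ and the filter taps $g$ form the side information. The dither makes the trajectory of the loop independent of the taps, which removes the circularity.

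\begin{rem}
Since the law of the loop is unchanged, so is every measure of control performance. For the same reason, Theorem~\ref{thm:loop} needs no continuity or fading-memory assumption on the plant or the channel.
\end{rem}

The \textbf{second main result} optimizes over policies. Call $R$ \emph{achievable} if there are codes of lengths $n=1,2,\dots$, with decoders, and delays $d_n=o(n)$ such that
\[
\liminf_{n\to\infty} R_n/n\ge R,\qquad \Pr\{\hat w_n(k)\neq w(k)\text{ for some }k\le n-d_n\}\to0 .
\]
The \emph{ITL capacity} $\Citl$ is the supremum of the achievable rates. The error event in~\cite{DO} has $d_n=0$. Some exemption is unavoidable, because the last message cannot be decoded reliably when the transition probabilities of plant and channel are bounded away from zero.

Let $\K$ be the set of limit points of $(R_n,I_n)/n$ as $n\to\infty$, with the policy chosen freely for each $n$. The upper bound of~\cite{DO} is smallest when the encoder has no randomness unknown to the decoder. It is then
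\[
\Idet=\lim_{n\to\infty}\frac1n\max_{\text{deterministic policies}} I_n .
\]
A finite-state loop \emph{starts at rest} if, under some i.i.d.\ input, the law of its state converges to a limit that does not depend on the initial state, and the initial state is drawn from that limit (Definition~\ref{def:rest}).

\begin{thm}[In-the-loop capacity]\label{thm:cap}
For a finite-state loop that starts at rest, $\K$ is compact and convex, and $\Idet=\max_{(R,I)\in\K}\min\{R,I\}$.
\begin{enumerate}
\item If $R<I$ at some point of $\K$, then
\begin{equation}\label{eq:cap}
\Citl=\max\{R:(R,I)\in\K,\ R\le I\}
=\min_{\lambda\ge0}\ \lim_{n\to\infty}\frac1n\max_{\text{policies}}\bigl\{(1-\lambda)R_n+\lambda I_n\bigr\},
\end{equation}
and deterministic codes without side information suffice. In this case, $\Citl=\Idet$ if and only if some point of $\K$ with the largest $I$ has $R\le I$.
\item If $R>I$ at every point of $\K$, no rate is achievable.
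\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:cap}. That section also gives the single-letter form for memoryless loops and an example in which $\Idet/\Citl$ is arbitrarily large.

The \textbf{third main result}, Theorem~\ref{thm:cut}, underlies the other two. It concerns any number of terminals, interconnected in any causal way, and assumes no stationarity. It determines, up to a logarithmic term, the least uncertainty about their messages that any realization can leave at a receiver. The answer is the worst deficit of directed information across a cut. One code attains it for all horizons and all receivers at once. Theorem~\ref{thm:erg} gives the resulting cut conditions for ergodic networks.

\subsection{Existing Related Results}

For exogenous messages and feedback that is a deterministic function of the output, capacity is expressed through directed information in~\cite{Kramer,Kim,TM,PWG}. Li and Elia~\cite{LE} showed that this fails with noisy feedback. Directed information then also counts information about the feedback noise, which they describe as a dummy message. Theorem~\ref{thm:loop} makes that description operational: if $w$ consists of a data stream together with the feedback signal, then $\bar I$ is the threshold for the data rate plus the entropy rate of the feedback noise. For memoryless channels, a related balance between noise entropy and mutual information governs the generation of common randomness~\cite{VA}.

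The code combines known ingredients. Gallager~\cite[Section~6.2]{Gallager} passes a random coset of a linear code through a quantizer to obtain a prescribed input distribution. Sahai and Mitter~\cite{SM} use random labelings inside a control loop with a linear plant. Sukhavasi and Hassibi~\cite{SH} show that random time-invariant convolutional codes are reliable at all delays. Chang, Draper and Sahai~\cite{CDS} classify errors in streaming Slepian--Wolf coding by the times at which the sources leave the true path, and our cuts generalize this classification. The view of shared randomness as a hash of the signals is that of Yassaee, Aref and Gohari~\cite{YAG}, who use it to approximate memoryless laws.

Max-flow min-cut theorems for information go back to network coding~\cite{ACLY}, and cuts in a time-expanded network appear in~\cite{ADT}. For memoryless networks with i.i.d.\ inputs, our cut conditions have the form of those of noisy network coding without quantization~\cite{LKEC}. Liu and Li~\cite{LL} prove a general one-shot achievability bound for acyclic networks, in which each node transmits once.

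What is added here is an achievability bound for arbitrary closed loops that preserves their law exactly, together with a converse that matches it cut by cut. We know of no earlier general coding theorem or capacity formula for the ITL problem.

\subsection{Outline of the Paper}

Section~\ref{sec:pre} describes the network, its cuts and the code. Section~\ref{sec:cut} proves the non-asymptotic theorem. Section~\ref{sec:erg} treats ergodic networks, Section~\ref{sec:cap} the ITL capacity, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:erg} contains an ergodic lemma, and Appendix~\ref{app:proofs} two deferred proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{System Description}

A \emph{network} has terminals $v\in V=\{1,\dots,m\}$, a receiver, and an environment that comprises all plants and channels. Three things happen at time $k$, in this order.
\begin{enumerate}
\item The environment delivers a message $w_v(k)$ to each terminal $v$.
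\item Terminal $v$ draws $x_v(k)$ from its policy $Q_{v,k}(\,\cdot\mid w_v^k,x_v^{k-1})$, using fresh private randomness.
\item The environment delivers $y(k)$ to the receiver.
\end{enumerate}
The conditional pmfs of the environment may depend in any way on all earlier signals. A message is everything that a terminal observes, so it may include noisy versions of what other terminals sent. The loop~\eqref{eq:loop} is a network with $m=1$.

For $A\subseteq V$ write $w_A=(w_v)_{v\in A}$ and $w=w_V$, and likewise for $x$. Let $\omega(k)=(w(k),x(k),y(k))$, and let $\kappa$ be the logarithm of the size of its alphabet. For a fixed horizon $n$, the trajectory $\omega=\omega^n$ has pmf
\[
P(\omega)=G(\omega)\,Q(\omega),
\]
where $G$ is the product of the conditional pmfs of the environment and $Q=\prod_v\prod_{k\le n}Q_{v,k}$. A pmf with random arguments is evaluated at their realized values.

A code consists of a random variable $z$ and maps $x_v(k)=\varphi_{v,k}(w_v^k,z)$. Put $\chi_z(\omega)=1$ if the inputs in $\omega$ are those that the code assigns to the messages in $\omega$, and $\chi_z(\omega)=0$ otherwise. Independence of $z$ from the environment means that, given $z$, the trajectory has pmf
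\begin{equation}\label{eq:Pz}
P_z(\omega)=G(\omega)\,\chi_z(\omega).
\end{equation}
The code is a realization if $\E P_z=P$. Private randomness can be made part of $z$, which only helps the receiver, so our converses also cover stochastic encoders.

The \emph{uncertainty} of the receiver is
\[
U_n=\log\frac{P_z(y^n)}{P_z(\omega)} .
\]
Thus $2^{-U_n}$ is the posterior probability of the true messages, and $\E U_n=H(w^n\mid y^n,z)$ is the equivocation.

\subsection{Cuts and Their Deficits}

A \emph{cut} is a vector $J=(j_v)\in\{0,\dots,n\}^m$. It hides what terminal $v$ receives and sends after time $j_v$. At time $k$ the hidden terminals are $A_k=\{v:j_v<k\}$, and the visible ones are $B_k=V\setminus A_k$. The visible signals are
\[
\omega_J(k)=(w_{B_k}(k),x_{B_k}(k),y(k)),\qquad \omega_J=\omega_J^n .
\]
The \emph{depth} $|J|=n-\min_v j_v$ is the number of times at which $A_k\ne\emptyset$.

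\begin{defn}
The ITL information behind the cut and the directed information density across it are
\begin{align}
r(J)&=\sum_{k=1}^n\log\frac1{P(w_{A_k}(k)\mid\omega^{k-1},w_{B_k}(k))},\notag\\
i(J)&=\sum_{k=1}^n\log\frac{P(w_{B_k}(k)\mid\omega^{k-1})\;P(y(k)\mid\omega^{k-1},w(k),x(k))}
{P(w_{B_k}(k)\mid\omega_J^{k-1})\;P(y(k)\mid\omega_J^{k-1},w_{B_k}(k),x_{B_k}(k))}.\label{eq:iJ}
\end{align}
The \emph{deficit} of the cut is $D(J)=r(J)-i(J)$.
\end{defn}

These are functions of $\omega$ and of the law $P$ alone. For $A\subseteq V$, the \emph{spatial cut} $J_A$ has $j_v=0$ on $A$ and $j_v=n$ elsewhere. We put $R_n(A)=\E\, r(J_A)$ and $I_n(A)=\E\, i(J_A)$. For the loop~\eqref{eq:loop}, $R_n(V)=R_n$ and $I_n(V)=I_n$.

Two other forms of the deficit will be needed. Let $G_J$ be the product over $k$ of the denominators in~\eqref{eq:iJ}, and let $Q_J=\prod_v\prod_{k\le j_v}Q_{v,k}$. The conditional pmf of $x_{B_k}(k)$ given $(\omega^{k-1},w(k))$ is $\prod_{v\in B_k}Q_{v,k}$. It involves only visible signals, so it is also the conditional pmf given $(\omega_J^{k-1},w_{B_k}(k))$. Hence $P(\omega_J)=G_JQ_J$, and
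\begin{equation}\label{eq:D1}
2^{D(J)}=\frac{G_J}{G(\omega)}=\frac{P(\omega_J)\,Q(\omega)}{P(\omega)\,Q_J}.
\end{equation}
Taking logarithms,
\begin{equation}\label{eq:D2}
D(J)=\log\frac1{P(\omega\mid\omega_J)}-\sum_v\sum_{k>j_v}\log\frac1{Q_{v,k}} .
\end{equation}

\subsection{The Dithered Linear Code}

Identify each message alphabet with a set of integers. Let $z$ consist of independent uniform variables $\theta_v(k)$, $k\ge1$, and $g_v(t)$, $t\ge0$, on $[0,1)$. Terminal $v$ computes $u_v(k)$ from $w_v,\theta_v,g_v$ by~\eqref{eq:code}. It divides $[0,1)$, in a fixed order, into half-open intervals of lengths $Q_{v,k}(x\mid w_v^k,x_v^{k-1})$, one for each input symbol $x$. It then sends the symbol whose interval contains $u_v(k)$.

This code depends neither on the environment nor on the horizon. It uses its side information causally, since only $\theta_v(k)$ and $g_v(k-1)$ are new at time $k$. Note also that $\chi_z(\omega)=1$ implies $Q(\omega)>0$.

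\section{A Max-Flow Min-Cut Law for Directed Information}\label{sec:cut}

\begin{thm}\label{thm:cut}
Consider any network and any horizon $n$. Put $D^*=\max_JD(J)$ and $b_n=m\log(n+1)$.
\begin{enumerate}
\item Every realization satisfies $\E\,2^{D(J)-U_n}\le1$ for every cut $J$. Consequently, for $t\ge0$,
\[
\Pr\{U_n<D^*-b_n-t\}\le2^{-t},\qquad H(w^n\mid y^n,z)\ge\E D^*-b_n .
\]
\item The dithered linear code is a realization, and it satisfies $\E[2^{U_n}\mid\omega]\le\sum_J2^{D(J)}$. Consequently, for $t\ge0$,
\[
\Pr\{U_n>D^*+b_n+t\}\le2^{-t},\qquad H(w^n\mid y^n,z)\le\E D^*+b_n .
\]
\end{enumerate}
\end{thm}

Part 2 uses a lemma on the trajectories that compete with the true one. For trajectories $\omega,\omega'$, let $J(\omega,\omega')$ be the cut in which $j_v$ is the length of the longest common prefix of $w_v$ and $w'_v$. Given any pmf $M$ on trajectories, define the \emph{score} of $\omega'$ to be $M(\omega')/Q(\omega')$ if $\chi_z(\omega')=1$, and zero otherwise. With $\omega$ the true trajectory, let $W_J$ be the total score of all $\omega'$ that have the output sequence of $\omega$ and satisfy $J(\omega,\omega')=J$.

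\begin{lem}\label{lem:score}
The dithered linear code is a realization, even if the taps are fixed. With random taps, for every $M$ and $J$,
\[
\E[W_J\mid\omega]\le M(\omega_J)/Q_J .
\]
\end{lem}

\begin{proof}
The terminals use independent taps and dithers, so we first consider one terminal and drop its index. Fix a trajectory $\omega$ and compute $u(1),\dots,u(n)$ from its messages. The terminal produces the inputs in $\omega$ if and only if each $u(k)$ lies in an interval that is determined by $\omega$ and has length $Q_k(x(k)\mid w^k,x^{k-1})$. Whatever the taps are, the dither makes the $u(k)$ independent and uniform. Multiplying over terminals gives $\E\chi_z(\omega)=Q(\omega)$, so $\E P_z=P$. We also see that $u^n$ is independent of the taps.

Now compute $u'$ from a second fixed trajectory, whose messages agree with those of $\omega$ for exactly the first $j$ steps. Then $u'(k)=u(k)$ for $k\le j$. For $0\le t<n-j$,
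\[
u'(j+1+t)-u(j+1+t)=a\,g(t)+\bigl(\text{an integer combination of }g(0),\dots,g(t-1)\bigr)\pmod1,
\]
where $a=w'(j+1)-w(j+1)$ is a nonzero integer. Since $a\,g(t)$ is uniform modulo one, these differences are independent and uniform. They are functions of the taps, hence independent of $u^n$. Therefore $u'(j+1),\dots,u'(n)$ are uniform, independent, and independent of $u^n$.

Multiply over terminals, with $J=J(\omega,\omega')$ and $Q(\omega)>0$. If $x_v$ and $x'_v$ agree up to time $j_v$ for all $v$, we obtain
\begin{equation}\label{eq:pair}
\E[\chi_z(\omega)\chi_z(\omega')]=Q(\omega)\,Q(\omega')/Q_J .
\end{equation}
Otherwise the expectation is zero.

By~\eqref{eq:Pz}, conditioning on the true trajectory $\omega$ gives $z$ the density $\chi_z(\omega)/Q(\omega)$ with respect to its own law. By~\eqref{eq:pair}, a trajectory counted in $W_J$ then has expected score at most $M(\omega')/Q_J$ if $\omega'_J=\omega_J$, and zero otherwise. Summing over $\omega'$ proves the lemma.
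\end{proof}

For $M=P$ the score of $\omega'$ is $P_z(\omega')$, and the true trajectory has score $G(\omega)$. Lemma~\ref{lem:score} and~\eqref{eq:D1} then bound the posterior odds of the competitors that branch off at $J$:
\begin{equation}\label{eq:odds}
\E[\,W_J/G(\omega)\mid\omega\,]\le2^{D(J)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
For part 1, define arbitrarily any conditional pmf in $G_J$ whose condition has probability zero. By~\eqref{eq:Pz} and~\eqref{eq:D1}, and because $\omega_J$ contains $y^n$, almost surely
\[
2^{D(J)-U_n}=\frac{G_J}{P_z(y^n)}\le\frac{G_J}{P_z(\omega_J)} .
\]
Given $z$, the mean of the right-hand side is the sum of $G_J$ over all $\omega_J$ with $P_z(\omega_J)>0$.

Consider an auxiliary process in which the visible messages and the outputs are drawn from the conditional pmfs in $G_J$, and the visible inputs are computed by the code. It is well defined, since a visible input depends only on $z$ and on visible messages. It gives probability $G_J$ to each $\omega_J$ in our sum. The sum is therefore at most one, which proves $\E\,2^{D(J)-U_n}\le1$. There are $2^{b_n}$ cuts, so $\E\,2^{D^*-U_n}\le2^{b_n}$.

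For part 2, take $M=P$. Then $2^{U_n}=\sum_JW_J/G(\omega)$, and~\eqref{eq:odds} gives the stated bound. In particular, $\E\,2^{U_n-D^*}\le2^{b_n}$.

In both parts, the consequences follow from the inequalities of Markov and Jensen.
\end{proof}

\begin{rem}
The flow that a realization delivers to the receiver is
\[
\Phi_n=\sum_{k=1}^nI(w^k;y(k)\mid y^{k-1},z)=R_n(V)-H(w^n\mid y^n,z).
\]
The equality is the chain rule for $H(w^n,y^n\mid z)$; for one terminal it appears in the proof of~\cite[Theorem~7]{DO}. Theorem~\ref{thm:cut} thus says that
\[
\Bigl|\ \sup_{\text{realizations}}\Phi_n-\E\min_J\bigl\{r(J_V)-r(J)+i(J)\bigr\}\Bigr|\le b_n .
\]
The expression in braces is the value of the cut: the ITL information created on the receiver's side, plus the directed information that crosses to that side.
\end{rem}

Spatial cuts alone would not give this accuracy, as the following example shows.

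\begin{exple}
Take a memoryless plant $S(w\mid y)$, a memoryless channel $C(y\mid x)$ and i.i.d.\ inputs, with output pmf $p_y$. The variables
\[
\zeta(k)=\log\frac1{S(w(k+1)\mid y(k))}-\log\frac{C(y(k)\mid x(k))}{p_y(y(k))}
\]
are i.i.d.\ and bounded, and $D(j)=\sum_{k=j+1}^n\zeta(k)+O(1)$. Suppose that their mean $\bar R-\bar I$ is zero and their variance is $\nu>0$. Then $D^*$ is, up to $O(1)$, the maximum of a centered random walk. By~\cite{EK} and Theorem~\ref{thm:cut}, the least equivocation is $(1+o(1))\sqrt{2\nu n/\pi}$. The two spatial cuts $j=0$ and $j=n$ would give only half of this.
\end{exple}

\section{Ergodic Networks and Proof of Theorem~\ref{thm:loop}}\label{sec:erg}

A network is \emph{ergodic} if the law $P$ of $(\omega(k))_{k\ge1}$ is absolutely continuous with respect to a stationary ergodic law $\bar P$. We write $K_n=O_P(1)$ if $\sup_n\Pr\{|K_n|>t\}\to0$ as $t\to\infty$. The next lemma, proved in Appendix~\ref{app:proofs}, reduces all cuts to spatial ones. Its error term grows with the depth of the cut and not with the horizon.

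\begin{lem}\label{lem:cuts}
In an ergodic network the limits $\bar R(A)=\lim R_n(A)/n$ and $\bar I(A)=\lim I_n(A)/n$ exist. With $\Delta(A)=\bar R(A)-\bar I(A)$, we have $D(J_A)/n\to\Delta(A)$ almost surely. Moreover, for every $\delta>0$ there are functions $K_n=O_P(1)$ of $\omega^n$ such that, for all cuts $J$,
\begin{equation}\label{eq:cuts}
D(J)\le\sum_{k=1}^n\Delta(A_k)+\delta|J|+K_n .
\end{equation}
\end{lem}

Put $\Delta^*=\max_{A\subseteq V}\Delta(A)$. Since $\Delta(\emptyset)=0$, we have $\Delta^*\ge0$.

\begin{thm}\label{thm:erg}
The following statements hold in every ergodic network. In the converses, the realization may depend on $n$.
\begin{enumerate}
\item All realizations satisfy $\liminf H(w^n\mid y^n,z)/n\ge\Delta^*$. For the dithered linear code the limit exists and equals $\Delta^*$.
\item If $\bar R(A)<\bar I(A)$ for all nonempty $A$, the dithered linear code with maximum a posteriori decoding satisfies~\eqref{eq:delay}.
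\item Under the same condition, a decoder that depends only on the alphabets and the policies recovers all messages up to time $(1-\varepsilon)n$ with probability tending to one, for every $\varepsilon>0$.
\item If $\Delta^*>0$, there is $\alpha>0$ such that, for all realizations and decoders, $\hat w_n(k)\ne w(k)$ at $\alpha n$ or more times $k$, with probability tending to one.
\item If terminal $v$ belongs to no set that maximizes $\Delta$, then under the dithered linear code its messages up to time $(1-\varepsilon)n$ can be recovered with probability tending to one, for every $\varepsilon>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply part 1 of Theorem~\ref{thm:cut} to $J_A$, where $A$ maximizes $\Delta$. Jensen's inequality gives
\begin{equation}\label{eq:spatial}
H(w^n\mid y^n,z)\ge R_n(A)-I_n(A).
\end{equation}
Markov's inequality and Lemma~\ref{lem:cuts} give, for all realizations and all $\delta>0$,
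\begin{equation}\label{eq:lower}
\Pr\{U_n<n(\Delta^*-\delta)\}\to0 .
\end{equation}

\emph{Part 1.} The lower bound follows from~\eqref{eq:spatial}. By~\eqref{eq:cuts}, $D^*\le n(\Delta^*+\delta)+K_n$. Part 2 of Theorem~\ref{thm:cut} and~\eqref{eq:lower} then show that $U_n/n\to\Delta^*$ in probability for the dithered linear code. The posterior has at most $2^{n\kappa}$ atoms, so $\Pr\{U_n>n\kappa+t\}\le2^{-t}$. Hence $U_n/n$ is uniformly integrable, and the means converge as well.

\emph{Part 2.} Choose $\gamma>0$ with $\Delta(A)\le-2\gamma$ for all nonempty $A$. With $\delta=\gamma$, inequality~\eqref{eq:cuts} yields
\begin{equation}\label{eq:neg}
D(J)\le K_n-\gamma|J| .
\end{equation}
Take $M=P$. An error at some time $k\le n-d$ requires $W_J\ge G(\omega)$ for a cut with $|J|>d$. At most $(s+1)^m$ cuts have depth $s$. By~\eqref{eq:odds}, for every $t$ the error probability is at most
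\[
\Pr\{K_n>t\}+2^t\sum_{s>d}(s+1)^m2^{-\gamma s}.
\]
Take the supremum over $n$, let $d\to\infty$, and then let $t\to\infty$.

\emph{Part 3.} Let $M$ be a mixture, with positive weights, of all finite-order Markov laws that have a uniform start and positive rational transition probabilities. The decoder chooses, among the trajectories with the observed output, one of highest score.

Let $h$ be the entropy rate of $\bar P$. The components of $M$ include some whose cross-entropy rate under $\bar P$ is arbitrarily close to $h$. The ergodic theorem therefore gives $\limsup -n^{-1}\log M(\omega)\le h$, while $-n^{-1}\log P(\omega)\to h$ by Lemma~\ref{lem:smb}. Thus $P(\omega)/M(\omega)\le2^{o(n)}$ almost surely.

The true trajectory has score $M(\omega)/Q(\omega)$. By Lemma~\ref{lem:score} and~\eqref{eq:D1}, the error probability given $\omega$ is at most
\[
\sum_{|J|>\varepsilon n}2^{D(J)}\,\frac{M(\omega_J)}{P(\omega_J)}\,\frac{P(\omega)}{M(\omega)} .
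\]
Each ratio $M(\omega_J)/P(\omega_J)$ has mean at most one. With probability tending to one, all these ratios are therefore at most $(n+1)^{m+1}$. By~\eqref{eq:neg}, the sum tends to zero in probability.

\emph{Part 4.} Let $h_2$ be the binary entropy function. Choose $\alpha\in(0,1/2)$ and $\delta>0$ with $h_2(\alpha)+\alpha\kappa<\Delta^*-\delta$. At most $2^{n(h_2(\alpha)+\alpha\kappa)}$ message sequences differ from $\hat w_n$ at fewer than $\alpha n$ times. Those among them with posterior probability at most $2^{-n(\Delta^*-\delta)}$ have vanishing total posterior probability. The claim now follows from~\eqref{eq:lower}.

\emph{Part 5.} Put $\gamma=\Delta^*-\max_{A\ni v}\Delta(A)>0$, and let the decoder draw a trajectory from its posterior. With $M=P$, its error probability given $(\omega,z)$ is at most
\[
2^{-U_n}\sum_{J:\ j_v<(1-\varepsilon)n}W_J/G(\omega).
\]
Each cut in the sum has $v\in A_k$ at more than $\varepsilon n$ times. Thus $D(J)\le n(\Delta^*-\varepsilon\gamma+\delta)+K_n$. By~\eqref{eq:odds}, with probability tending to one the sum is at most $2^{n(\Delta^*-\varepsilon\gamma+2\delta)}$. Take $\delta=\varepsilon\gamma/4$ and use~\eqref{eq:lower}.
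\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Apply Lemma~\ref{lem:cuts} and parts 2 and 4 of Theorem~\ref{thm:erg} with $m=1$. By~\eqref{eq:delay}, each $w(k)$ is a limit in probability of functions of $(y^n,z)$. It is therefore almost surely a function of $z$ and the output sequence.
\end{proof}

\begin{exple}
Arrange $m$ terminals and the receiver in a ring of $m+1$ independent binary symmetric channels with crossover probability $\epsilon$. The channels lead from $y(k-1)$ to $w_1(k)$, from $x_v(k-1)$ to $w_{v+1}(k)$, and from $x_m(k)$ to $y(k)$. Let every terminal send fair coin flips. Then $\bar R(A)=|A|\,h_2(\epsilon)$, and $\bar I(A)$ is $1-h_2(\epsilon)$ times the number of channels leaving $A$. The worst nonempty set is $V$. The receiver can thus reconstruct every signal in the ring if $(m+1)h_2(\epsilon)<1$. No realization allows this if $(m+1)h_2(\epsilon)>1$.
\end{exple}

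\section{The In-the-Loop Capacity}\label{sec:cap}

\begin{defn}\label{def:rest}
In a \emph{finite-state loop}, plant and channel have states $a(k)$ and $b(k)$ in finite sets, and time-invariant conditional pmfs
\[
S(w(k),a(k)\mid y(k-1),a(k-1)),\qquad C(y(k),b(k)\mid x(k),b(k-1)).
\]
The joint state is $\sigma(k)=(a(k),b(k),y(k))$. The loop \emph{starts at rest} if two conditions hold. First, under some i.i.d.\ input, called the \emph{idle} input, the law of $\sigma(k)$ converges to a limit $\mu$ that does not depend on $\sigma(0)$. Second, $\sigma(0)$ has law $\mu$ and is disclosed to neither encoder nor decoder.
\end{defn}

Let $c$ be the logarithm of the number of joint states. We have $R_n=\Sigma_1$ and $I_n=\Sigma_2-\Sigma_3$, where
\begin{equation}\label{eq:sums}
\Sigma_1=\sum_kH(w(k)\mid w^{k-1},y^{k-1}),\quad
\Sigma_2=\sum_kH(y(k)\mid y^{k-1}),\quad
\Sigma_3=\sum_kH(y(k)\mid x^k,y^{k-1}).
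\end{equation}
Conditioning every term of such a sum on one and the same state variable lowers the sum by at most $c$. Indeed, the differences are terms in a chain-rule expansion of a mutual information with that variable.

The initial states of plant and channel may be dependent. Given $\sigma(0)$, however, summing out the later states puts the loop in the form~\eqref{eq:loop}, under any code and any value of $z$. Once $\sigma(0)$ is given, further conditioning on earlier signals or on $z$ therefore changes neither $\Sigma_1$ nor $\Sigma_3$. Regarding the loop as a network with one terminal, we obtain
\begin{equation}\label{eq:c}
|R_n(V)-R_n|\le c,\qquad |I_n(V)-I_n|\le c,\qquad R_n-c\le\E R_n^{z}\le R_n .
\end{equation}
Here $R_n^z$ and $I_n^z$ denote the quantities~\eqref{eq:RI} for the deterministic encoder obtained by fixing $z$. In particular, the conditioning on side information in the definition of the ITL rate in~\cite{DO} has no effect on the limits.

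The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:cyclic}
For a finite-state loop that starts at rest, $\K$ is compact and convex. It is the closure of the set of pairs $(\bar R,\bar I)=\lim(R_n,I_n)/n$ of the policies that make the loop ergodic.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
\emph{Converse.} This step is the argument of~\cite{DO}, applied to each code before any supremum is taken. Averaging a code over $z$ gives a policy of which the code is a realization. Inequality~\eqref{eq:spatial} holds for every set $A$ and does not use ergodicity. With~\eqref{eq:c} it gives
\[
R_n-I_n\le H(w^n\mid y^n,z)+2c .
\]
For reliable codes the right-hand side is $o(n)$ by Fano's inequality. Every achievable rate is therefore at most the first coordinate of a point of $\K$ with $R\le I$. This proves part 2, and the upper bound in part 1.

\emph{Achievability.} Let $R^*$ be the maximum in~\eqref{eq:cap}, and fix $\varepsilon>0$. Move a maximizer slightly towards a point of $\K$ with $R<I$. By Lemma~\ref{lem:cyclic}, some policy makes the loop ergodic with $R^*-\varepsilon<\bar R<\bar I$. By~\eqref{eq:c} and part 2 of Theorem~\ref{thm:erg}, its dithered linear code has vanishing error probability at delay $d_n=\lceil\sqrt n\rceil$. Hence the error probability given $z$ tends to zero in probability.

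We also have $R_n^z\le n\kappa$ and $\E R_n^z=n\bar R+o(n)$. So $\Pr\{R_n^z\ge n(\bar R-\varepsilon)\}$ stays bounded away from zero. We can therefore fix, for each large $n$, a value of $z$ with $R_n^z\ge n(\bar R-\varepsilon)$, in such a way that the error probabilities tend to zero. These deterministic codes achieve $R^*-2\varepsilon$.

\emph{The dual formula.} The limit in~\eqref{eq:cap} exists and equals $\max_{\K}\{R+\lambda(I-R)\}$. The definition of $\K$ bounds the limit superior, and Lemma~\ref{lem:cyclic} bounds the limit inferior. The second equality in~\eqref{eq:cap} is now Lagrange duality on the compact convex set $\K$, with the strictly feasible constraint $I-R\ge0$.

\emph{The value of $\Idet$.} For a deterministic policy, \eqref{eq:D2} gives $R_n(V)-I_n(V)=H(w^n\mid y^n)$. By~\eqref{eq:c},
\begin{equation}\label{eq:det}
|\,I_n-R_n+H(w^n\mid y^n)\,|\le2c .
\end{equation}
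The limit points of deterministic policies therefore have $I\le R$, and so $I\le\max_\K\min\{R,I\}$.

Conversely, take a policy that makes the loop ergodic, and its dithered linear code. Apply~\eqref{eq:det} for each $z$ and average. By~\eqref{eq:c} and part 1 of Theorem~\ref{thm:erg},
\[
\E I_n^z/n\to\bar R-\max\{0,\bar R-\bar I\}=\min\{\bar R,\bar I\}.
\]
For each $n$, some $z$ does at least as well as the average. Lemma~\ref{lem:cyclic} now shows that the limit defining $\Idet$ exists and has the stated value.

\emph{The case of equality.} Clearly $\Citl\le\Idet$. Let $I_{\max}$ be the largest $I$ in $\K$, and suppose first that some $(R_1,I_{\max})\in\K$ has $R_1\le I_{\max}$. Let $(R_2,I_2)$ maximize $\min\{R,I\}$. If $R_2\le I_2$, then $\Citl\ge R_2=\Idet$. If $R_2>I_2$, the segment joining the two points meets the line $R=I$ at a height of at least $I_2=\Idet$. Again $\Citl\ge\Idet$.

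Suppose instead that all points with $I=I_{\max}$ have $R>I$. Then $\Idet=I_{\max}$. A maximizer in~\eqref{eq:cap} has $R\le I<I_{\max}$, so $\Citl<\Idet$.
\end{proof}

\begin{cor}\label{cor:mem}
Let the plant $S(w\mid y)$ and the channel $C(y\mid x)$ be memoryless, and let the loop start at rest. For an input pmf $p$, put $R(p)=H(w\mid y)$ and $I(p)=I(x;y)$, computed under $p(x)C(y\mid x)S(w\mid y)$. Then $\Idet=\max_p\min\{R(p),I(p)\}$. If $R(p)<I(p)$ for some $p$, then
\[
\Citl=\max\{R(p):R(p)\le I(p)\}.
\]
\end{cor}

\begin{proof}
Let $p$ be the time average of the input pmfs under a policy. Since $R(p)$ is linear, $R_n=nR(p)+O(1)$. Since $I(p)$ is concave, $I_n\le\sum_kI(x(k);y(k))\le nI(p)$. Equality holds for i.i.d.\ inputs. Now apply Theorem~\ref{thm:cap}.
\end{proof}

\begin{exple}
Let the channel be binary and noiseless. The plant emits the message $0$ after the output $0$. After the output $1$ it emits a uniform message from $\{1,\dots,N\}$, where $N>4$. With $p=\Pr\{x=1\}$,
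\[
R(p)=p\log N,\qquad I(p)=h_2(p).
\]
Thus $\Idet=1$, attained at $p=1/2$. On the other hand, $\Citl=p^*\log N$, where $p^*<1/2$ is the positive solution of $p\log N=h_2(p)$. For $N=8$ this is about $0.868$ bits per sample. From $h_2(p)\le p\log(e/p)$ we get $p^*\le e/N$, so
\[
\Citl\le\frac{e\log N}{N}\longrightarrow0\qquad(N\to\infty).
\]
Here the input that maximizes the directed information provokes more messages than the channel can carry. Maximizing it, as suggested in~\cite{DO}, is incompatible with reliable decoding for this plant. In~\cite[Example~1]{DO}, by contrast, the messages are binary and the channel carries two bits per sample. The condition for equality in Theorem~\ref{thm:cap} is then met, in agreement with what is found there.
\end{exple}

\section{Conclusions}\label{sec:conc}

In a finite-alphabet network, the directed information across a cut has an operational meaning for every closed-loop law. The cut with the largest deficit determines, up to a logarithmic term, how much of the information created inside the network can reach a receiver without changing that law. A dithered linear filter at each terminal attains this limit. For an ergodic loop, the result is a sharp threshold for the ITL rate. For finite-state loops that start at rest and have a strictly feasible policy, it gives the ITL capacity.

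Several questions remain. We have not decided whether decoding is possible at the critical point $\bar R=\bar I$, nor found the capacity when $\max_\K(I-R)=0$. We have not treated continuous alphabets or the complexity of decoding. Finally, as in~\cite{DO}, the plant is driven by the channel output. A plant driven by the delayed decisions of the decoder poses a different problem.

\appendix

\section{An Ergodic Lemma}\label{app:erg}

Let $P\ll\bar P$, where $\bar P$ is stationary and ergodic. Extend $\bar P$ to two-sided sequences, and let $T$ be the shift. By absolute continuity, a sequence of functions of $(\omega(k))_{k\ge1}$ that is $O_P(1)$ under $\bar P$ is also $O_P(1)$ under $P$.

We use the following consequence of Birkhoff's theorem for $T^{-1}$. If $f$ is $\bar P$-integrable with mean $\bar f$, and $\delta>0$, then under $\bar P$
\begin{equation}\label{eq:birk}
\sup_{t\ge0}\Bigl\{\Bigl|\sum_{k=n-t+1}^n(f\circ T^k-\bar f)\Bigr|-\delta t\Bigr\}=O_P(1).
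\end{equation}
Indeed, the supremum is almost surely finite and its law does not depend on $n$.

\begin{lem}\label{lem:smb}
Let $\xi(k)=(\xi_1(k),\xi_2(k),\xi_3(k))$ be a fixed function of $\omega(k)$. Put
\[
e(k)=-\log P(\xi_2(k)\mid\xi^{k-1},\xi_1(k)),\qquad
\eta=H_{\bar P}\bigl(\xi_2(0)\mid\xi_1(0),\xi(-1),\xi(-2),\dots\bigr).
\]
Then $n^{-1}\sum_{k\le n}e(k)\to\eta$ almost surely and in $L^1(P)$. Moreover, for every $\delta>0$,
\begin{equation}\label{eq:back}
\max_{0\le j\le n}\Bigl\{(n-j)(\eta-\delta)-\sum_{k=j+1}^ne(k)\Bigr\}=O_P(1).
\end{equation}
\end{lem}

\begin{proof}
Define $\bar e(k)$ like $e(k)$, with $\bar P$ in place of $P$. The chain rule splits $\bar P(\xi^n)/P(\xi^n)$ into three products of ratios of conditional pmfs, one for each component of $\xi$. Each product is a positive supermartingale under $P$, so it has a finite limit. The reciprocal ratio $P(\xi^n)/\bar P(\xi^n)$ has a finite limit $\bar P$-almost surely, hence $P$-almost surely. Therefore none of the three limits is zero. Taking the logarithm of the second product gives
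\begin{equation}\label{eq:merge}
\sup_n\Bigl|\sum_{k\le n}(e(k)-\bar e(k))\Bigr|<\infty\qquad P\text{-almost surely}.
\end{equation}

Put $f_\ell=-\log\bar P(\xi_2(0)\mid\xi_1(0),\xi(-1),\dots,\xi(-\ell))$, so that $\bar e(k)=f_{k-1}\circ T^k$. By martingale convergence, $f_\ell\to f_\infty$ almost surely, where $f_\infty$ has mean $\eta$. Also, $\sup_\ell f_\ell$ is integrable~\cite{Chung}. Under these two conditions, Breiman's ergodic theorem~\cite{Breiman} states that $n^{-1}\sum_{k\le n}f_{k-1}\circ T^k\to\eta$ almost surely. With~\eqref{eq:merge}, this proves almost sure convergence.

For convergence in $L^1$, note that $0\le\sum_{k\le n}e(k)\le-\log P(\omega^n)$. The right-hand side exceeds $n\kappa+t$ with probability at most $2^{-t}$, which gives uniform integrability.

By~\eqref{eq:merge}, it is enough to prove~\eqref{eq:back} for $\bar e$ under $\bar P$. By monotone convergence there is an $L$ such that $f=\inf_{\ell\ge L}f_\ell$ has mean at least $\eta-\delta/2$. We have $\bar e(k)\ge f\circ T^k$ for $k>L$. The times $k\le L$ add at most $L\kappa$ to the maximum in~\eqref{eq:back}, since $\bar e(k)\ge0$ and $\eta\le\kappa$. Now apply~\eqref{eq:birk} to $f$, with $\delta/2$ in place of $\delta$.
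\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
For a spatial cut, $r(J_A)$ and $i(J_A)$ are signed sums of sums of the kind treated in Lemma~\ref{lem:smb}. This proves the first two claims.

For $B\subseteq V$, let $h_B$ be the entropy rate of $\omega_B=(w_B,x_B,y)$ under $\bar P$. Let $\rho_v$ be the constant $\eta$ of Lemma~\ref{lem:smb} for $\xi_1=w_v$, $\xi_2=x_v$ and constant $\xi_3$. In that case $e(k)=-\log Q_{v,k}$. Dividing~\eqref{eq:D2} for $J_A$ by $n$ and passing to the limit gives
\begin{equation}\label{eq:Delta}
\Delta(A)=h_V-h_{V\setminus A}-\sum_{v\in A}\rho_v .
\end{equation}
We now bound the two parts of~\eqref{eq:D2} for a general cut. Every $O_P(1)$ term below is a function of $\omega^n$ that does not depend on $J$. First, \eqref{eq:back} gives
\begin{equation}\label{eq:b1}
\sum_v\sum_{k>j_v}\log\frac1{Q_{v,k}}\ge\sum_{k=1}^n\sum_{v\in A_k}\rho_v-m\delta|J|-O_P(1).
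\end{equation}

To bound $-\log P(\omega\mid\omega_J)$, we compare $P$ with a block description of the hidden signals, using the competitive optimality of Shannon code lengths (see~\cite[Chapter~5]{CT}). Choose $\ell$ such that
\[
H_{\bar P}(\omega^\ell\mid\omega_B^\ell)\le\ell\,(h_V-h_B+\delta)\qquad\text{for all }B\subseteq V .
\]
Let $\psi_B(k)$ be minus the logarithm of the $\bar P$-probability of $\omega$ on the block $(k-\ell,k]$, given $\omega_B$ on that block. Its mean under $\bar P$ is the conditional entropy just bounded.

The last $|J|$ times split into at most $m$ intervals, on each of which $B_k$ is a constant set $B$. In each interval, choose a residue modulo $\ell$. Take the blocks $(k-\ell,k]$ that lie in the interval and have $k$ in that residue class. They leave fewer than $2\ell$ times of the interval uncovered.

Each choice of residues defines a conditional pmf $q(\omega\mid\omega_J)$. It is the product of the conditional block probabilities under $\bar P$, and of uniform pmfs for the hidden signals at uncovered times. By Markov's inequality,
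\[
\Pr\{q(\omega\mid\omega_J)>2^{\delta|J|+t}P(\omega\mid\omega_J)\}\le2^{-\delta|J|-t}.
\]
Summed over all cuts and all choices of residues, this is at most $2^{-t}\ell^m\sum_{s\ge0}(s+1)^m2^{-\delta s}$, uniformly in $n$. Hence, for all of them simultaneously,
\begin{equation}\label{eq:b2}
-\log P(\omega\mid\omega_J)\le-\log q(\omega\mid\omega_J)+\delta|J|+O_P(1).
\end{equation}

Consider one of the intervals, of length $\tau$. The right endpoints of all length-$\ell$ blocks inside it form an interval of at most $\tau$ times, lying among the last $|J|$. Applying~\eqref{eq:birk} at both of its ends shows that the sum of $\psi_B(k)$ over these endpoints is at most
\[
\tau\ell\,(h_V-h_B+\delta)+2\delta|J|+O_P(1).
\]
Some residue class carries at most a fraction $1/\ell$ of this sum. The uncovered times cost at most $2\ell\kappa$. Choosing such a residue in every interval, we obtain
\begin{equation}\label{eq:b3}
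-\log q(\omega\mid\omega_J)\le\sum_{k=1}^n(h_V-h_{B_k})+(2m+1)\delta|J|+O_P(1).
\end{equation}
Substituting~\eqref{eq:b1}--\eqref{eq:b3} into~\eqref{eq:D2} and using~\eqref{eq:Delta} gives~\eqref{eq:cuts}, with $(3m+2)\delta$ in place of $\delta$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cyclic}]
The set $\K$ is bounded, and it is closed by a diagonal argument. Every policy that makes the loop ergodic has a pair $(\bar R,\bar I)$, by Lemma~\ref{lem:cuts} and~\eqref{eq:c}, and this pair lies in $\K$. It remains to approximate any convex combination of two points of $\K$ by such pairs.

Let $\delta>0$ be smaller than every positive value of $\mu$. Choose $t$ such that $t$ idle inputs bring any law of the state to within $\delta$ of $\mu$ in total variation. Take a finite list of finite-horizon policies. Run each on a block of its own, ignoring all earlier signals, and follow each block by $t$ idle inputs. Repeat the list forever.

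This policy makes the loop ergodic. The states at the ends of the cycles form a Markov chain, each of whose transition laws is within $\delta$ of $\mu$. Every state in the support of $\mu$ is thus reachable in one step from every state. The chain therefore has a single recurrent class, and its stationary law $\mu'$ satisfies $\mu\ll\mu'$. Started from $\mu'$, the signals have a law $P'$ that is stationary and ergodic under the shift by one cycle. The average $\bar P$ of the shifts of $P'$ over one cycle is stationary and ergodic, and $P\ll P'\ll\bar P$.

To find the rates, consider one block, of length $\ell$, and one of the sums~\eqref{eq:sums}. Conditioning on the state at the start of the block changes the contribution of the block by at most $c$. Given that this state is $\sigma$, the block is independent of the past. It then contributes a number $F(\sigma)\in[0,\ell\kappa]$ that depends only on $\sigma$ and on the policy of the block. The law of the state is within $\delta$ of $\mu$, so the block contributes $\sum_\sigma\mu(\sigma)F(\sigma)$ up to an error of $c+\delta\ell\kappa$.

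The same policy, run alone from rest, gives the same value up to $c$. The idle inputs add at most $t\kappa$. Each block, together with its idle period, thus reproduces the sum for its own policy up to
\[
2c+t\kappa+\delta\ell\kappa .
\]
Now take $\delta$ small, which fixes $t$. Next choose two policies with large horizons whose pairs $(R_\ell,I_\ell)/\ell$ approximate the two given points. Finally, list them with multiplicities that divide the time in approximately the desired proportions. The resulting pair $(\bar R,\bar I)$ is arbitrarily close to the convex combination.
\end{proof}

\end{document}
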